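# The Only Recipe: A Classification of Positive Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify positive random features (RFs), the mechanism that keeps low-rank attention stable. The setting is that of one feature map applied to both arguments of the kernel. Our first theorem says that the Gaussian and softmax kernels have only one such mechanism. Every unbiased estimator $\phi(x)^\top\phi(y)$ that is nonnegative on all of $\mathbb R^d$ is a reweighted sum of the exponential features of FAVOR+, even if the coordinates of $\phi$ are signed and dependent. Our second theorem is a positive counterpart of Schoenberg's theorem. It describes all dot-product kernels $k(x^\top y)$ that have positive RFs on every finite set in every dimension. If $k$ is nondecreasing and $k(t)\le\exp(o(t^3))$, these are exactly the mixtures of softmax kernels, and the exponent $3$ is sharp. As applications, we compute the least average relative variance and the least uniform bound attainable by positive RFs on $\mathbb R^d$.

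## 1 Introduction & related work

Signed random features rest on classical characterization theorems. Bochner's theorem identifies the shift-invariant kernels that can be linearized, and it supplies trigonometric features for them [1]. Schoenberg's theorem [2] does the same for dot-product kernels, with polynomial features [3].

Transformers add a requirement. Attention divides by a sum of kernel estimates, so the estimates should never be negative. FAVOR+ [4] achieves this with exponential features, and related features appear in [5]. Likhosherstov et al. [6] began a systematic search for alternatives, which they named *chefs' random tables*. They found the bounded *optimal positive random features* (OPRFs), and discrete features that are positive on an orthant. Later work introduced matrix parameters [7], couplings between samples [8, 9] and better sampling distributions [10, 11].

This search has had no analogue of the theorems of Bochner and Schoenberg to guide it. OPRFs, for instance, are proved optimal within a one-parameter family, and that proof says nothing about what lies outside it. Two questions underlie the whole line of work:

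*What are all the positive random features of the softmax kernel? Which other dot-product kernels have any?*

We answer both for a single feature map shared by the two arguments, as in all the positive mechanisms of [4, 6].

- Every nonnegative unbiased estimator of the Gaussian or softmax kernel on $\mathbb R^d$ is a randomized quadrature rule for the integral behind FAVOR+ (Theorem 3.1). An approximate form of this rigidity holds on large balls, uniformly in the dimension and the number of features (Theorem 3.2).
- The dot-product kernels with positive RFs in all dimensions are generated by exponentials of Gaussian processes (Theorem 3.3). Under a sharp growth condition, the monotone ones are exactly the mixtures of softmax kernels (Theorem 3.4).
- Optimization over *all* positive RFs on $\mathbb R^d$ becomes explicit. We find the least average relative variance (Theorem 4.1) and the least uniform bound (Theorem 4.2). The bound must grow with $d$, but this growth disappears if positivity is required only on a ball (Theorem 4.3).

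Sernau et al. [10] show that all symmetric RF representations have the same average variance after optimal importance sampling, when the two inputs are independent and identically distributed. That result equates one numerical score and does not restrict the features. Opazo [12] bounds from below the number of nonnegative features needed for a comparison task. In matrix language, Theorem 3.3 includes a description of the continuous entrywise maps that send positive semidefinite (PSD) matrices to completely positive ones. We know of no earlier description of these maps; see [13] for a survey of entrywise preservers.

Our proofs borrow two ideas. The first is the Phragmén–Lindelöf argument behind Hardy's uncertainty principle [14]. The second is that polynomials in many variables decompose into nearly independent Gaussian pieces [15, 16, 17]. Jones [18] treats this principle with Hilbert ultraproducts, and it has relatives in commutative algebra [19] and in the theory of rotatable arrays [20]. Lemma 7.3 is the version we need. We prove it for completeness and claim no novelty for it.

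## 2 Prerequisites

### 2.1 The definition of positive estimators

Let $\mathcal X\subseteq\mathbb R^d$. A *positive estimator of width $M$* for a kernel $\mathcal K$ on $\mathcal X$ is a family of square-integrable random vectors $\phi(x)\in\mathbb R^M$ such that, for all $x,y\in\mathcal X$,

$$\mathbb E\,\phi(x)^\top\phi(y)=\mathcal K(x,y),\qquad \phi(x)^\top\phi(y)\ge0\quad\text{almost surely}.\tag{1}$$

Only the estimate has to be nonnegative. The coordinates of $\phi$ may be signed and arbitrarily dependent, so orthogonal ensembles and squared inner products are covered.

*Positive RFs* are the case $M=1$, $\phi\ge0$. A map of any width $M$ with nonnegative coordinates yields positive RFs: choose a uniformly random coordinate and multiply it by $\sqrt M$.

### 2.2 Existing positive mechanisms

Write $K(x,y)=\exp(-\|x-y\|^2/2)$ for the Gaussian kernel and $\widehat K(x,y)=\phi(x)^\top\phi(y)$ for an estimator of it. Multiplying $\phi(x)$ by $e^{\|x\|^2/2}$ gives an estimator of the softmax kernel $e^{x^\top y}$, and this step is reversible. Let $\gamma=\mathcal N(0,I_d)$.

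FAVOR+ uses

$$f_{\rm pos}(w,x)=\exp(w^\top x-\|x\|^2),\qquad w\sim\gamma.$$

The positive generalized exponential RFs of [6] are

$$f_A(\omega,x)=(1-4A)^{d/4}\,e^{A\|\omega\|^2}f_{\rm pos}\big(\sqrt{1-4A}\,\omega,\,x\big),\qquad \omega\sim\gamma,\quad A<1/4.\tag{2}$$

OPRFs choose $A<0$ from statistics of the data. For each fixed $A$, (2) defines positive RFs on all of $\mathbb R^d$.

### 2.3 Admissible attention kernels

Call a continuous $k:\mathbb R\to\mathbb R$ *$M$-admissible* if $k(x^\top y)$ has a positive estimator of width $M$ on every finite subset of every $\mathbb R^d$.

Let $\mathcal C_M(n)$ be the convex cone generated by the entrywise nonnegative Gram matrices of $n$ vectors in $\mathbb R^M$. It is closed, because its generators of trace one form a compact set. Hence $k$ is $M$-admissible exactly when every matrix $(k(x_i^\top x_j))_{i,j\le n}$ lies in $\mathcal C_M(n)$. In particular, $M$-admissibility is preserved by sums and locally uniform limits. The cone $\mathcal C_1(n)$ consists of the completely positive matrices.

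## 3 The classification

We first describe the features and then the kernels. Proofs are deferred to the Appendix.

### 3.1 Positive features of the softmax kernel

**Theorem 3.1 (Uniqueness).** *Let $\widehat K$ be a positive estimator of width $M$ for the Gaussian kernel on $\mathbb R^d$. There are random nodes $w_1,\dots,w_M\in\mathbb R^d$ and random weights $c_1,\dots,c_M\ge0$ such that, for all $x,y$, almost surely*

$$\widehat K(x,y)=\sum_{m=1}^M c_m\,f_{\rm pos}(w_m,x)\,f_{\rm pos}(w_m,y),\qquad\text{and}\qquad \mathbb E\sum_{m=1}^M c_m\delta_{w_m}=\gamma.\tag{3}$$

*Conversely, any such nodes and weights define a positive estimator of width $M$.*

The joint law of the nodes and weights is therefore the only design choice. The features (2) change the law of a single node, and orthogonal and simplex ensembles change the dependence between nodes.

**Note:** Since $\gamma$ has no atoms, a positive estimator on $\mathbb R^d$ cannot be driven by a discrete distribution. The discretely-induced features of [6] become positive only after the data are shifted into an orthant. Some restriction of the domain is thus unavoidable for every discrete mechanism.

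The main step in the proof is to show that the relative estimate $\widehat K(x,y)/K(x,y)$ depends only on the midpoint of $x$ and $y$. This step is stable.

**Theorem 3.2 (Rigidity on balls).** *There are absolute constants $C,R_0$ with the following property. Let $\widehat K$ be a positive estimator, of any width, for the Gaussian kernel on the ball of radius $R\ge R_0$ about $0$ in $\mathbb R^d$. If $\|x\|,\|y\|\le R/2$ and $z=(x+y)/2$, then*

$$\mathbb E\left|\frac{\widehat K(x,y)}{K(x,y)}-\widehat K(z,z)\right|\le C\,\|x-y\|^2\,\frac{\log\log R}{\log R}.$$

### 3.2 Kernels that have positive features

An *exponential table of width $M$* is a function

$$t\mapsto\sum_{i,j=1}^n (c_i^\top c_j)\,\exp\Big(\sum_{m=1}^D G^{(m)}_{ij}\,t^m\Big),\tag{4}$$

where $c_1,\dots,c_n\in\mathbb R^M$ have nonnegative pairwise inner products and $G^{(1)},\dots,G^{(D)}$ are PSD matrices.

Every table has an explicit positive estimator. By the Schur product theorem, there is a centered Gaussian process $Z_i(x)$ with $\mathbb E Z_i(x)Z_j(y)=\sum_m G^{(m)}_{ij}(x^\top y)^m$. Then

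$$\phi(x)=\sum_i c_i\exp\big(Z_i(x)-\tfrac12\mathbb E Z_i(x)^2\big)\tag{5}$$

satisfies (1) for the kernel obtained by evaluating (4) at $x^\top y$. Up to sums and limits, this construction produces every admissible kernel.

**Theorem 3.3 (Positive Schoenberg theorem).** *A continuous function is $M$-admissible if and only if it is a locally uniform limit of finite sums of exponential tables of width $M$.*

For kernels of moderate growth the description simplifies. We write $k(t)\le\exp(o(t^q))$ if $e^{-\varepsilon t^q}k(t)\to0$ as $t\to+\infty$ for every $\varepsilon>0$.

**Theorem 3.4 (Softmax mixtures).** *Let $k:\mathbb R\to\mathbb R$ be continuous.*

*(i) If $k(t)\le\exp(o(t^2))$ and $k$ is $M$-admissible for some $M$, then $k(t)=\int_{\mathbb R}e^{\lambda t}\,d\mu(\lambda)$ for a finite positive measure $\mu$.*

*(ii) Suppose that $k(t)\le\exp(o(t^3))$ and that $k$ is bounded on $(-\infty,0]$. Then the following are equivalent:*

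- *(a) $k$ is $M$-admissible for some $M$;*
- *(b) $k(x^\top y)$ has positive RFs on $\mathbb R^d$ for every $d$;*
- *(c) $k(t)=\int_{[0,\infty)}e^{\lambda t}\,d\mu(\lambda)$ for a finite positive measure $\mu$.*

Every nonnegative nondecreasing $k$ is bounded on $(-\infty,0]$, so (ii) covers the usual attention kernels. Schoenberg's criterion for signed features is that all derivatives of $k$ are nonnegative on $[0,\infty)$. By Bernstein's theorem, (c) says that they are nonnegative on the whole line. For example, $(e^t-1)/t$ has positive RFs. The kernel $(1+t^2)e^t$ is positive, increasing and positive definite, but it is not convex and so is not admissible.

**Note:** Both growth conditions are sharp. The functions $\cosh(\varepsilon t^2)$ and $\exp(\varepsilon t^3)$ are tables of width $1$, and the second is increasing. Both are nonconstant with $k''(0)=0$, so neither is the Laplace transform of a positive measure.

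Part (i) excludes every nonconstant polynomial, including $1+t+t^2/2$ and $t^{2p}$, which are used in linear attention [21, 22]. For any excluded kernel, the least width of a positive estimator on $\mathbb R^d$ tends to infinity with $d$.

Allowing bias does not remove the obstruction for nonnegative feature maps. Since $\mathcal C_1(n)$ is closed, each excluded $k$ has a finite set $\mathcal X$ and an $\varepsilon>0$ such that

$$\max_{x,y\in\mathcal X}\big|\phi(x)^\top\phi(y)-k(x^\top y)\big|\ge\varepsilon$$

for every map $\phi$ with nonnegative coordinates, of any width, whether random or learned.

## 4 Additional theoretical results: variance & boundedness

In this section, positive estimators of $K$ on $\mathbb R^d$ are taken in the form (3), which is continuous in $x$ and $y$. Put $\ell_z(w)=\exp(w^\top z-\|z\|^2/2)$. Then

$$\widehat K(x,y)/K(x,y)=\sum_m c_m\,\ell_{x+y}(w_m).\tag{6}$$

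Optimizing over all features is now an importance sampling problem, to which standard arguments apply (compare [10, 11]).

**Theorem 4.1 (Least variance).** *Let $(x,y)$ be random and independent of the features. Put $h(w)=(\mathbb E_{x,y}\,\ell_{x+y}(w)^2)^{1/2}$ and $V=(\int h\,d\gamma)^2$. Every positive estimator of width $M$ for $K$ on $\mathbb R^d$ satisfies*

$$\mathbb E_{x,y}\,\frac{\operatorname{Var}\widehat K(x,y)}{K(x,y)^2}\ \ge\ \frac VM-1.$$

*If $V<\infty$, independent nodes with law proportional to $h\,d\gamma$ attain $(V-1)/M$. If $x+y\sim\mathcal N(a,\Sigma)$, that law is $\mathcal N(a,I+2\Sigma)$ and $V=\det(I+2\Sigma)^{1/2}$.*

For $M=1$ the two values agree. In particular, each map (2) with $A<0$ is exactly optimal among all positive RFs on $\mathbb R^d$ when $x+y\sim\mathcal N(0,-2A\,I_d)$. For general $M$, no coupling improves on the best independent sampling by more than $1$ in this objective.

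Boundedness was the main goal of [6]. For a nonempty compact $\mathcal X\subset\mathbb R^d$, let

$$W(\mathcal X)=(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\big(-\tfrac12\operatorname{dist}(w,2\mathcal X)^2\big)\,dw.$$

This is Shtarkov's integral [23] for a Gaussian location model. It is also the Wills functional of $\sqrt{2/\pi}\,\mathcal X$, and Mourtada [24] determined the order of its logarithm for arbitrary sets.

**Theorem 4.2 (Least bound).** *Every positive estimator of width $M$ for $K$ on $\mathbb R^d$ satisfies $\mathbb E\max_{x\in\mathcal X}\widehat K(x,x)\ge W(\mathcal X)/M$. There are positive RFs $f$ on $\mathbb R^d$ for which $\max_{x\in\mathcal X}f(x)^2=W(\mathcal X)$ always. For the ball $B_R$ of radius $R>0$ about $0$,*

$$2R\sqrt{d-1}-2R^2\le\log W(B_R)\le2R\sqrt d.$$

So globally positive features cannot be bounded on a ball independently of the dimension. The next theorem shows that positivity outside the ball is what causes this. It also shows that Theorem 3.1 fails if $\mathbb R^d$ is replaced by a ball.

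**Theorem 4.3 (Locally positive features).** *Let $n=\lfloor R^2/\log2\rfloor+1$, let $\omega_1,\dots,\omega_n\sim\gamma$ be independent, and put*

$$f(x)=\prod_{l=1}^n\Big(2e^{-\|x\|^2/(2n)}+\sin\frac{\omega_l^\top x}{\sqrt n}-\cos\frac{\omega_l^\top x}{\sqrt n}\Big).$$

*In every dimension, $\mathbb Ef(x)f(y)=K(x,y)$ and $f(x)^2\le12e^{4R^2}$ for all $x,y$, and $f>0$ on $B_R$.*

## 5 Limitations of this work

The classification needs a shared feature map. With two different maps, every nonnegative kernel on a finite set has positive features, and the softmax kernel has the asymmetric features of [7].

Theorems 3.3 and 3.4 concern kernels that depend only on $x^\top y$, at all scales. They do not classify kernels on one fixed sphere, or kernels that also depend on the norms. Their proof uses compactness and gives no bound on the size of a set witnessing non-admissibility. The rate in Theorem 3.2 is slow, and we do not know the optimal one. We report no experiments.

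## 6 Conclusion

Requiring nonnegative estimates in all dimensions and at all scales forces a monotone attention kernel of moderate growth to be a mixture of softmax kernels. For the softmax kernel on $\mathbb R^d$, it forces the features to be exponentials. Any different positive mechanism for that kernel must give up unbiasedness, the shared feature map, or positivity on the whole space.

## 7 Appendix

### 7.1 Classical results used in the proofs

**(F1) Schoenberg [2], applied on spheres of every radius.** If $k$ is continuous and $(k(x_i^\top x_j))$ is PSD for all finite families in all $\mathbb R^d$, then $k(t)=\sum_n a_nt^n$ on $\mathbb R$ with all $a_n\ge0$.

**(F2) Bernstein–Widder [25, Ch. VI].** If $k$ is continuous and $k(s+t)$ is a PSD kernel on $\mathbb R$, then $k(t)=\int e^{\lambda t}d\mu(\lambda)$ for a finite positive measure $\mu$.

**(F3) Nussbaum [26].** Let $L$ be a linear functional on $\mathbb R[z_1,\dots,z_r]$ that is nonnegative on squares. If $\sum_{n\ge1} L(z_i^{2n})^{-1/(2n)}=\infty$ for each $i$, then $L$ is integration against a finite positive measure on $\mathbb R^r$.

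**(F4) Hermite calculus [27, Ch. 2].** Let $\mathcal P_n^N$ be the real homogeneous polynomials of degree $n$ in $N$ variables, with inner product $\langle u^\alpha,u^\beta\rangle=\alpha!\,\delta_{\alpha\beta}$. If $p(u)=\langle T,u^{\otimes n}\rangle$ for a symmetric tensor $T$, then $\|p\|^2=n!\,\|T\|^2$, where $\|T\|$ is the Euclidean norm.

Let $H$ replace each monomial by the corresponding product of monic Hermite polynomials. It maps $\mathcal P^N_n$ isometrically onto the $n$-th Wiener chaos of $\mathcal N(0,I_N)$. For $p\in\mathcal P_m^N$ and $q\in\mathcal P_n^N$,

$$H(p)H(q)=\sum_{r=0}^{\min(m,n)}H(B_r(p,q)),\qquad B_0(p,q)=pq.\tag{7}$$

Here $B_r(p,q)\in\mathcal P^N_{m+n-2r}$ and $\|B_r(p,q)\|\le C_{m,n}\|p\|\|q\|$, with $C_{m,n}$ independent of $N$.

Finally, let $h^{=n}$ denote the $n$-th chaos component of a square-integrable $h:\mathbb R^N\to\mathbb R^M$. If $g,g'$ are standard Gaussian vectors with correlation $\rho$, then $\mathbb E\,h(g)^\top h(g')=\sum_n\rho^n\|h^{=n}\|^2$.

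### 7.2 Proof of Theorems 3.1 and 3.2

We begin with a quantitative form of Hardy's argument.

**Lemma 7.1.** *Let $S$ be an even entire function with $|S(\zeta)|\le\exp(2(\operatorname{Re}\zeta)^2)$ on $\mathbb C$ and $|S|\le1$ on $[-R,R]$. Put $\tau=4\log\log R/\log R$. If $R$ exceeds an absolute constant, then $|S(r)-S(0)|\le56\,\tau r^2$ for all $r\in[-R,R]$.*

*Proof.* We may assume $0<\tau\le1$. Put $\theta=\pi/2-\tau$ and $p=2+\tau$. Then $p\theta/2\le\pi/2-\tau/5$, so $\cos(p\theta/2)\ge\tau/6$. On the sector $0\le\arg\zeta\le\theta$ define

$$\Phi(\zeta)=S(\zeta)\exp\Big(\mathrm i\,\zeta^2\tan\tau-\frac{12}{\tau}R^{-\tau}(e^{-\mathrm i\theta/2}\zeta)^p\Big).$$

Throughout the sector,

$$\log|\Phi(\zeta)|\le\log|S(\zeta)|-2\tan\tau\,\operatorname{Re}\zeta\,\operatorname{Im}\zeta-2|\zeta|^2(|\zeta|/R)^\tau.$$

The right side is at most $0$ on $[0,R]$, where $|S|\le1$. It is at most $0$ on $[R,\infty)$ because of the last term. It is also at most $0$ on the ray $\arg\zeta=\theta$, where $\tan\tau\operatorname{Im}\zeta=\operatorname{Re}\zeta$. Since $p>2$, $\Phi$ tends to $0$ at infinity. The maximum principle gives $|\Phi|\le1$, and hence

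$$\log|S(\zeta)|\le|\zeta|^2\Big(\tan\tau+\frac{12}\tau(|\zeta|/R)^\tau\Big)$$

in the sector.

For $|\zeta|\le\sqrt R$ we have $(|\zeta|/R)^\tau\le(\log R)^{-2}\le\tau^2$, so $\log|S(\zeta)|\le14\tau|\zeta|^2$. The same bound holds for $\theta\le\arg\zeta\le\pi/2$, where $2(\operatorname{Re}\zeta)^2\le2\tau^2|\zeta|^2$. Applying the argument to $\overline{S(\bar\zeta)}$ and using evenness covers the other quadrants.

Let $r_0=(14\tau)^{-1/2}$, which is at most $\sqrt R$ for large $R$. On $|\zeta|\le r_0$, the function $S-S(0)$ is bounded by $e+1<4$, and it vanishes to second order at $0$. The Schwarz lemma gives $|S(r)-S(0)|\le4r^2/r_0^2=56\tau r^2$ for $|r|\le r_0$. For $r_0\le|r|\le R$, the trivial bound $2$ suffices. ∎

*Proof of Theorem 3.2.* Put $\psi(x)=e^{\|x\|^2}\phi(x)$ and $\epsilon_x(w)=e^{w^\top x}$. For $x,y\in B_R$, unbiasedness reads

$$\mathbb E\,\psi(x)^\top\psi(y)=e^{\|x+y\|^2/2}=\langle\epsilon_x,\epsilon_y\rangle_{L^2(\gamma)}.$$

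The functions $\epsilon_x$ with $x\in B_R$ span a dense subspace of $L^2(\gamma)$. Indeed, a function orthogonal to all of them has an entire Laplace transform that vanishes on a ball. So there is a linear isometry $U:L^2(\gamma)\to L^2(\Omega;\mathbb R^M)$ with $U\epsilon_x=\psi(x)$ for $x\in B_R$, where $\Omega$ is the underlying probability space. Extend $U$ complex-linearly.

Write $x=z+ru$ and $y=z-ru$ with $\|u\|=1$ and $r=\|x-y\|/2\le R/2$. For an event $E$, define

$$S(\zeta)=e^{-2\|z\|^2}\,\mathbb E\big[\mathbf 1_E\,(U\epsilon_{z+\zeta u})^\top(U\epsilon_{z-\zeta u})\big],\qquad\zeta\in\mathbb C.$$

This function is even and entire. Since $\|\epsilon_v\|=e^{\|\operatorname{Re}v\|^2}$ for $v\in\mathbb C^d$, Cauchy–Schwarz gives $|S(\zeta)|\le\exp(2(\operatorname{Re}\zeta)^2)$.

For real $\zeta$ with $|\zeta|\le R/2$, positivity and unbiasedness give

$$S(\zeta)=\mathbb E\left[\mathbf 1_E\,\frac{\widehat K(z+\zeta u,z-\zeta u)}{K(z+\zeta u,z-\zeta u)}\right]\in[0,1].$$

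Thus Lemma 7.1 applies with radius $R/2$. The variable $\Delta=\widehat K(x,y)/K(x,y)-\widehat K(z,z)$ has mean zero. Choosing $E=\{\Delta>0\}$ gives $\mathbb E|\Delta|=2(S(r)-S(0))$, and the theorem follows. ∎

*Proof of Theorem 3.1.* Keep the notation above. Letting $R\to\infty$ in Theorem 3.2 shows that, for each $x,y$, almost surely

$$\psi(x)^\top\psi(y)=\big\|\psi\big((x+y)/2\big)\big\|^2.\tag{8}$$

We have $\sum_\alpha r^{|\alpha|}\|w^\alpha\|_{L^2(\gamma)}/\alpha!<\infty$ for every $r>0$. Hence the series $\sum_\alpha x^\alpha U(w^\alpha)/\alpha!$ almost surely converges locally uniformly on $\mathbb C^d$, and it defines a continuous version of $\psi$. For this version, almost surely (8) holds for all real $x,y$ at once. Fix such an outcome.

Let $\mathcal V\subseteq\mathbb R^M$ be the span of the vectors $\psi(x)$. By (8),

$$\psi(x+a)^\top\psi(y)=\psi(x)^\top\psi(y+a).$$

If $\sum_i\lambda_i\psi(x_i)=0$, then $\sum_i\lambda_i\psi(x_i+a)$ is orthogonal to $\mathcal V$ and so vanishes. Therefore $T_a\psi(x)=\psi(x+a)$ defines a linear operator on $\mathcal V$, and the same identity shows that it is symmetric.

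These operators are continuous in $a$ and satisfy $T_aT_b=T_{a+b}$ and $T_0=I$. In particular they commute, and $T_a=T_{a/2}^2$ is positive definite. They share an orthonormal eigenbasis $(v_m)$. The eigenvalue on $v_m$ is a continuous positive multiplicative function of $a$, so it equals $e^{w_m^\top a}$ for some $w_m\in\mathbb R^d$. Consequently,

$$\psi(x)=T_x\psi(0)=\sum_m(\psi(0)^\top v_m)\,e^{w_m^\top x}\,v_m.$$

This gives the first formula in (3) with $c_m=(\psi(0)^\top v_m)^2$, after adding zero weights if $\dim\mathcal V<M$.

The measure $\nu=\sum_mc_m\delta_{w_m}$ has Fourier transform $\xi\mapsto\psi(\mathrm i\xi)^\top\psi(0)$, which is measurable in the outcome. So $\nu$ is a random measure, and its atoms can be listed measurably. Its mean has Laplace transform $\mathbb E\,\psi(x)^\top\psi(0)=e^{\|x\|^2/2}$, and hence equals $\gamma$.

For the converse, take $\phi_m(x)=\sqrt{c_m}\,f_{\rm pos}(w_m,x)$. ∎

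### 7.3 Proof of Theorem 3.3

One direction follows from (5) and Section 2.3. For the other, let $k$ be $M$-admissible, and write $k(t)=\sum a_nt^n$ using (F1).

We first transfer the features on large spheres to Gaussian space. In the limit they give a functional on an algebra of polynomials. We then show that this algebra is free and solve the resulting moment problem.

**Lemma 7.2.** *There are a compact set $\mathcal B$ of nonnegative sequences $b=(b_n)$ and a finite measure $\Pi$ on $\mathcal B$ with the following properties. The functions $k_b(t)=\sum b_nt^n$ are entire, they depend continuously on $b$ in the locally uniform topology, and $k=\int k_b\,d\Pi(b)$. For each $b\in\operatorname{supp}\Pi$ there are radii $R_j\to\infty$ and bounded measurable maps $h_j:\mathbb R^{N_j}\to\mathbb R^M$ with*

$$h_j(u)^\top h_j(v)\ge0\ \text{ for all }u,v,\qquad R_j^{-2n}\|h_j^{=n}\|^2\to b_n\ \text{ for all }n.\tag{9}$$

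*Proof.* Put $\kappa_n=2^{-n}/(a_n+1/n!)$. Then $\sum\kappa_na_n<\infty$, and $\kappa_n^{1/n}\to\infty$ because $k$ is entire. Let

$$\mathcal B=\Big\{b\ge0:\sum_n\kappa_nb_n\le1\Big\}$$

with the product topology. It is compact and metrizable. The bounds $b_n\le1/\kappa_n$ show that $k_b$ is entire and continuous in $b$.

Fix an integer $R\ge1$. In $\mathbb R^N$, choose a finite $1/N$-net of the unit sphere. Let $[u]$ be a measurably chosen net point within $1/N$ of $u/\|u\|$, with $[0]$ arbitrary. Apply admissibility to the net scaled by $R$. By Section 2.3, we get finitely many bounded measurable maps $h_s:\mathbb R^N\to\mathbb R^M$ with

$$k(R^2[u]^\top[v])=\sum_sh_s(u)^\top h_s(v),\qquad h_s(u)^\top h_s(v)\ge0.$$

For $\rho\in[-1,1]$, (F4) and the law of large numbers give

$$\sum_n\rho^n\sum_s\|h_s^{=n}\|^2=\mathbb E\,k(R^2[g]^\top[g'])\longrightarrow k(R^2\rho)\qquad(N\to\infty).$$

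The power series on the left are bounded by $k(R^2)$ on the complex unit disc. By Vitali's theorem, their coefficients converge. We may therefore choose $N=N(R)$ so that the numbers $\beta_{s,n}=R^{-2n}\|h_s^{=n}\|^2\,\mathbf 1_{n\le R}$ satisfy

$$\sum_{n\le R}\kappa_n\Big|\sum_s\beta_{s,n}-a_n\Big|\le\frac1R.$$

Put $\theta_s=\sum_n\kappa_n\beta_{s,n}$, and discard the indices with $\theta_s=0$. Let $\Pi_R$ place mass $\theta_s$ at the point $(\beta_{s,n}/\theta_s)_n\in\mathcal B$, for each $s$. These measures have bounded total mass, and $\int b_n\,d\Pi_R\to a_n$ as $R\to\infty$. A subsequence converges weakly to a measure $\Pi$ with $\int b_n\,d\Pi=a_n$ for all $n$. Thus $k=\int k_b\,d\Pi$.

Every point of $\operatorname{supp}\Pi$ is a limit of atoms of measures $\Pi_{R_j}$ with $R_j\to\infty$. The corresponding maps $h_s/\sqrt{\theta_s}$ satisfy (9). ∎

Fix $b\in\operatorname{supp}\Pi$, maps as in (9), and a nonprincipal ultrafilter $\mathcal U$ on the indices $j$. Let $\mathcal A_n$ be the Hilbert ultraproduct of the spaces $\mathcal P_n^{N_j}$. Its elements are bounded sequences $(p_j)$, modulo those with $\lim_{\mathcal U}\|p_j\|=0$, and its inner product is $\lim_{\mathcal U}\langle p_j,q_j\rangle$.

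By (F4), multiplication is a bounded bilinear map $\mathcal A_m\times\mathcal A_n\to\mathcal A_{m+n}$. So the algebraic direct sum $\mathcal A=\bigoplus_n\mathcal A_n$ is a commutative graded algebra with $\mathcal A_0=\mathbb R$.

Define linear maps from polynomials to $\mathbb R^M$ by

$$\Lambda_j(p)=R_j^{-n}\,\mathbb E\big[h_j(g)\,H(p)(g)\big],\qquad p\in\mathcal P_n^{N_j}.$$

The squared Hilbert–Schmidt norm of $\Lambda_j$ on $\mathcal P^{N_j}_n$ is $R_j^{-2n}\|h_j^{=n}\|^2$, which is bounded in $j$. Hence $\Lambda=\lim_{\mathcal U}\Lambda_j$ is well defined on $\mathcal A$. On $\mathcal A_n$, each of its $M$ coordinates is represented by the sequence of vectors representing that coordinate of $\Lambda_j$. Since $M$ is fixed, (9) gives

$$\big\|\Lambda|_{\mathcal A_n}\big\|_{\rm HS}^2=b_n.\tag{10}$$

Positivity also passes to the limit:

$$\Lambda(p^2)^\top\Lambda(q^2)\ge0\qquad\text{for all }p,q\in\mathcal A.\tag{11}$$

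To see this, represent $p$ by $p_j=\sum_{n\le D}p_{j,n}$ with $p_{j,n}\in\mathcal P_n^{N_j}$, and set $Y_j=\sum_nR_j^{-n}H(p_{j,n})$. By (7),

$$\mathbb E[h_jY_j^2]=\sum_{m,n,r}R_j^{-2r}\,\Lambda_j\big(B_r(p_{j,m},p_{j,n})\big)=\Lambda_j(p_j^2)+O(R_j^{-2}).$$

Define $Y_j'$ from $q$ in the same way. The inner product of $\mathbb E[h_jY_j^2]$ and $\mathbb E[h_j(Y_j')^2]$ is nonnegative by (9). Taking the limit proves (11).

For $n\ge1$, call $p\in\mathcal A_n$ *primitive* if it is orthogonal to every product $qq'$ with $q\in\mathcal A_r$, $q'\in\mathcal A_{n-r}$ and $0<r<n$. Choose an orthonormal basis of the primitive elements in each degree. Let $(e_i)_{i\in I}$ be the union of these bases, and let $m_i$ be the degree of $e_i$.

**Lemma 7.3.** *The elements $e^\alpha/\sqrt{\alpha!}$, over finitely supported multi-indices $\alpha$ with $\sum_i m_i\alpha_i=n$, form an orthonormal basis of $\mathcal A_n$.*

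*Proof.* They span a dense subspace, by induction on $n$ and continuity of multiplication.

For orthonormality, let $p_1,\dots,p_s$ and $q_1,\dots,q_t$ be primitive, each list having total degree $n$. Represent them by symmetric tensors $T_1,\dots,T_s$ and $T_1',\dots,T_t'$, which depend on $j$ and have bounded norms. Then

$$\langle p_1\cdots p_s,\,q_1\cdots q_t\rangle=\lim_{\mathcal U}\sum_{\sigma\in S_n}\big\langle T_1\otimes\dots\otimes T_s,\ \sigma(T'_1\otimes\dots\otimes T'_t)\big\rangle,$$

where $\sigma$ permutes the $n$ indices. Each term pairs the indices of the first list with those of the second.

Suppose that in some term a tensor $T$ of order $m$, from either list, shares exactly $r$ indices with a tensor $T'$, where $0<r<m$. View $T$ as an $N_j^r\times N_j^{m-r}$ matrix. As $T$ is symmetric, its operator norm equals $\langle T,u\otimes v\rangle$ for some symmetric tensors $u,v$ of norm at most $1$. In terms of the associated polynomials, this is $\langle p_T,p_up_v\rangle/m!$. It tends to $0$ along $\mathcal U$, because $T$ represents a primitive element.

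The contraction of $T$ with $T'$ over their $r$ shared indices has norm at most $\|T\|_{\rm op}\|T'\|$, so it also tends to $0$. Merge the remaining tensors one at a time, contracting all shared indices at each step. By Cauchy–Schwarz, each merge has norm at most the product of the two norms. Hence the whole term tends to $0$.

The surviving terms match each tensor in its entirety with one tensor of the same order. Summing over the permutations within each matched pair gives

$$\langle p_1\cdots p_s,\,q_1\cdots q_t\rangle=\delta_{st}\sum_{\sigma\in S_s}\prod_{i=1}^s\langle p_i,q_{\sigma(i)}\rangle,$$

where elements of different degrees count as orthogonal. In particular, $\langle e^\alpha,e^\beta\rangle=\alpha!\,\delta_{\alpha\beta}$. ∎

By (10) and Parseval's identity,

$$k_b(t)=\sum_\alpha\frac{\|\Lambda(e^\alpha)\|^2}{\alpha!}\,t^{\sum_im_i\alpha_i}.\tag{12}$$

For a finite $F\subset I$, let $k_F$ be the part of this sum with $\alpha$ supported in $F$. Only countably many terms of (12) are nonzero. So $k_F\to k_b$ locally uniformly along some increasing sequence of finite sets $F$, which we now fix. For $z,z'\in\mathbb R^F$, put

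$$X_m(z,z')=\sum_{i\in F:\,m_i=m}z_iz_i'.$$

**Lemma 7.4.** *For each finite $F$ there is an $\mathbb R^M$-valued measure $\mu_F$ on $\mathbb R^F$ such that $\nu_F(E\times E')=\mu_F(E)^\top\mu_F(E')$ defines a positive measure of mass $b_0$. For all real $t$ and all $m\ge1$, the function $\exp(\sum_l|t^lX_l|)$ is $\nu_F$-integrable, and*

$$k_F(t)=\int\exp\Big(\sum_l t^lX_l\Big)d\nu_F,\qquad\int\cosh(t^mX_m)\,d\nu_F\le k_b(|t|),\qquad\int X_m\,d\nu_F\ge0.\tag{13}$$

*Proof.* We first find $v\in\mathbb R^M$ with $v^\top\Lambda(p^2)\ge\|\Lambda(p^2)\|$ for all $p\in\mathcal A$. If all these vectors vanish, take $v=0$. Otherwise, normalize the nonzero ones to unit length, and let $Z$ be the closure of the resulting set. Let $v_0$ be the point of least norm in the convex hull of $Z$. By Carathéodory's theorem, $v_0$ is a convex combination of $M+1$ points of $Z$. Their pairwise inner products are nonnegative by (11), so $\|v_0\|^2\ge1/(M+1)$. Minimality gives $v_0^\top u\ge\|v_0\|^2$ for all $u\in Z$. Take $v=(M+1)v_0$.

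Write $\Lambda^{(l)}$ for the $l$-th coordinate of $\Lambda$. The $M+1$ functionals $v^\top\Lambda$ and $v^\top\Lambda+\Lambda^{(l)}$ are nonnegative on squares. Regard them as functionals on $\mathbb R[z_i:i\in F]$ through $z_i\mapsto e_i$. The sequence $(b_n)$ is bounded, so (10) and Lemma 7.3 show that each such functional $L$ satisfies

$$L(z_i^{2n})\le C\sqrt{(2n)!},$$

with $C$ independent of $n$. By (F3), each $L$ is integration against a finite positive measure. The same bound shows that these measures have exponential moments of all orders. Let $\sigma$ be their sum. Polynomials are then dense in $L^2(\sigma)$.

Subtracting the measures gives a vector measure $\mu_F$ with $\Lambda(e^\alpha)=\int z^\alpha d\mu_F$, whose coordinates satisfy $|\mu_F^{(l)}|\le\sigma$. Given Borel sets $E,E'$, let polynomials $p,q$ approach $\mathbf 1_E,\mathbf 1_{E'}$ in $L^2(\sigma)$. Their squares approach the same indicators in $L^1(\sigma)$, so (11) gives $\mu_F(E)^\top\mu_F(E')\ge0$. The finite signed measure $\nu_F=\sum_l\mu_F^{(l)}\otimes\mu_F^{(l)}$ is nonnegative on all measurable rectangles, and hence is positive. Its mass is $\|\Lambda(1)\|^2=b_0$.

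With $y_i=z_iz_i'$, we have $\int y^\alpha d\nu_F=\|\Lambda(e^\alpha)\|^2\ge0$. This proves the last claim in (13). Monotone convergence and (12) give

$$\int\prod_{i\in F}\cosh(t^{m_i}y_i)\,d\nu_F\le k_b(|t|).$$

Since $e^{|s|}\le2\cosh s$, the function $\exp(\sum_i|t^{m_i}y_i|)$ is integrable. We may therefore expand exponentials and integrate term by term, which gives the formula for $k_F$. Expanding $\cosh(t^mX_m)$ in the same way gives a subseries of (12) at $|t|$. ∎

*Completion of the proof.* Restrict the integral for $k_F$ in (13) to $Q\times Q$, where $Q\subset\mathbb R^F$ is a large cube. Partition $Q$ into small cells $E_1,\dots,E_n$, and pick points $z^{(i)}\in E_i$. The Riemann sum is the table (4) with

$$c_i=\mu_F(E_i),\qquad G^{(m)}_{ij}=X_m(z^{(i)},z^{(j)}).$$

By the integrability in Lemma 7.4 and uniform continuity, such tables approximate $k_F$ uniformly on any bounded interval. Hence every $k_b$ with $b\in\operatorname{supp}\Pi$ is a locally uniform limit of tables. Since $b\mapsto k_b$ is continuous on a compact set, $k=\int k_b\,d\Pi$ is a locally uniform limit of finite positive combinations of these $k_b$. ∎

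### 7.4 Proof of Theorem 3.4

*Proof.* In (ii), (b) clearly implies (a). If (c) holds with $\mu\ne0$, draw $\lambda\sim\mu/k(0)$ and $w\sim\gamma$ independently. Then

$$\sqrt{k(0)}\,\exp\big(\sqrt\lambda\,w^\top x-\lambda\|x\|^2/2\big)$$

defines positive RFs, so (b) holds. The case $\mu=0$ is trivial.

We prove (i) and the implication from (a) to (c) together. Take $q=2$ for the former and $q=3$ for the latter, and use the notation of Section 7.3. By (13), $k_b\ge0$ on $\mathbb R$ for every $b\in\operatorname{supp}\Pi$.

Apply Fatou's lemma to $k=\int k_b\,d\Pi$, with $t\to+\infty$ along the integers. For $\Pi$-almost every $b$ we obtain

$$\liminf_{t\to+\infty}e^{-\varepsilon t^q}k_b(t)=0\quad\text{for every rational }\varepsilon>0.\tag{14}$$

When $q=3$, the boundedness of $k$ on $(-\infty,0]$ also gives, for almost every $b$,

$$\liminf_{t\to+\infty}k_b(-t)<\infty.\tag{15}$$

Fix such a $b\in\operatorname{supp}\Pi$.

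Suppose that $\nu_F(|X_m|\ge\delta)>0$ for some $F$, some $m\ge q$ and some $\delta>0$. The second claim in (13) then gives $k_b(t)\ge c\,e^{\delta t^q}$ for all $t\ge1$, with $c>0$. This contradicts (14). So $X_m=0$ holds $\nu_F$-almost everywhere for every $m\ge q$.

Let $\eta_F$ be the image of $\nu_F$ under $(X_1,X_2)$. By (13) and Cauchy–Schwarz, these measures have exponential moments of every order that are bounded uniformly in $F$. A subsequence therefore converges weakly to a finite measure $\eta$ on $\mathbb R^2$, and the integrals of continuous functions of at most exponential growth converge as well. Hence

$$k_b(t)=\int e^{t\lambda_1+t^2\lambda_2}\,d\eta(\lambda_1,\lambda_2),\qquad\int\lambda_2\,d\eta\ge0.$$

If $q=2$, then $\lambda_2=0$ holds $\eta$-almost everywhere. If $q=3$, then $\eta(\lambda_2>0)=0$, since otherwise Fatou's lemma would give $k_b(-t)\to\infty$, contrary to (15). Together with $\int\lambda_2\,d\eta\ge0$, this again forces $\lambda_2=0$ almost everywhere.

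In both cases $k_b$ is the Laplace transform of a positive measure, so $k_b(s+t)$ is a PSD kernel. Integrating over $b$ shows that $k(s+t)$ is PSD. By (F2), $k(t)=\int e^{\lambda t}d\mu(\lambda)$ with $\mu$ finite and positive. This proves (i). In (ii), the boundedness of $k$ on $(-\infty,0]$ forces $\mu((-\infty,0))=0$, which is (c). ∎

### 7.5 Proof of Theorem 4.1

*Proof.* All terms of (6) are nonnegative, so

$$\mathbb E_{x,y}\,\frac{\widehat K(x,y)^2}{K(x,y)^2}\ge\sum_mc_m^2h(w_m)^2\ge\frac1M\Big(\sum_mc_mh(w_m)\Big)^2.$$

By (3), $\mathbb E\sum_mc_mh(w_m)=\sqrt V$. Jensen's inequality now gives the lower bound.

If $V<\infty$, draw the nodes independently from $h\,d\gamma/\sqrt V$ and set $c_m=\sqrt V/(Mh(w_m))$. Then (3) holds. Each variable $Mc_m\ell_{x+y}(w_m)$ has mean $1$, and its second moment averaged over $x,y$ is $V$. So the average relative variance is $(V-1)/M$.

Let $p_z$ be the density of $\mathcal N(z,I)$. The measure $h\,d\gamma$ has density $(\mathbb E\,p_{x+y}^2)^{1/2}$. If $x+y\sim\mathcal N(a,\Sigma)$, then $\mathbb E\,p_{x+y}^2$ is $(4\pi)^{-d/2}$ times the density of $\mathcal N(a,\Sigma+I/2)$. Its square root is proportional to the density of $\mathcal N(a,I+2\Sigma)$ and has integral $\det(I+2\Sigma)^{1/4}$. ∎

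### 7.6 Proof of Theorem 4.2

*Proof.* Put $h(w)=\max_{x\in\mathcal X}\ell_{2x}(w)$. Completing the square gives $\int h\,d\gamma=W(\mathcal X)$. By (6),

$$\max_{x\in\mathcal X}\widehat K(x,x)\ge\max_mc_mh(w_m)\ge\frac1M\sum_mc_mh(w_m).$$

By (3), the right side has mean $W(\mathcal X)/M$.

To attain the bound for $M=1$, draw $w$ from $h\,d\gamma/W(\mathcal X)$ and take $f(x)=(W(\mathcal X)/h(w))^{1/2}f_{\rm pos}(w,x)$.

For $\mathcal X=B_R$ we have $\log h(w)\ge2R\|w\|-2R^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|w\|\le1$, so $\mathbb E\|w\|\ge\sqrt{d-1}$. The lower bound on $\log W(B_R)$ follows by Jensen's inequality.

For the upper bound, use (2) with $A=-R/(2\sqrt d)$. Maximizing over $\omega$ shows that on $B_R$,

$$f_A^2\le(1+4|A|)^{d/2}\,e^{R^2/(2|A|)}\le e^{2R\sqrt d}.$$

The first part of the theorem then gives $W(B_R)\le e^{2R\sqrt d}$. ∎

### 7.7 Proof of Theorem 4.3

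*Proof.* Let $a(x)=e^{-\|x\|^2/2}$ and $s(x)=\sin\omega^\top x-\cos\omega^\top x$, where $\omega\sim\gamma$. Then $\mathbb E\,s(x)=-a(x)$ and

$$\mathbb E\,s(x)s(y)=\mathbb E\cos\omega^\top(x-y)-\mathbb E\sin\omega^\top(x+y)=K(x,y).$$

Therefore

$$\mathbb E\,(2a(x)+s(x))(2a(y)+s(y))=(4-2-2)\,a(x)a(y)+K(x,y)=K(x,y).$$

The feature $f(x)$ is a product of $n$ independent copies of $2a+s$, evaluated at $x/\sqrt n$. It is unbiased because $K(x/\sqrt n,y/\sqrt n)^n=K(x,y)$.

We have $|s|\le\sqrt2$. For $\|x\|\le R$, the choice of $n$ gives $2a(x/\sqrt n)>\sqrt2$, so every factor is positive. Finally, $(2+\sqrt2)^2<12$ and $12^{1/\log2}<e^4$, so $f^2\le12^n\le12e^{4R^2}$. ∎
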